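# The Limits of Stable Exact Conic Relaxations for Robust Convex Polynomial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when a convex polynomial constraint with affinely parameterized uncertainty has a conic relaxation that is exact for every linear objective. We first construct a convex quartic constraint, with a Slater point and a Euclidean ball as uncertainty set, that has no such *semidefinite programming relaxation* of any size. More strongly, for each $m$, a ball of dimension $O(m^2)$ gives a robust feasible set that is not a projection of any set defined by finitely many linear matrix inequalities and robust convex polynomial constraints, each having at most $m$ uncertain parameters in a tame (for instance, semialgebraic) set. We then consider all convex quadratic constraints with a prescribed uncertain quadratic part and arbitrary uncertain affine terms, possibly in additional variables, and determine the smallest order of semidefinite blocks that serves this family. For an ellipsoid, *second-order cones* suffice if and only if the quadratic part is congruent to the direct sum of a diagonal part and a part that is positive definite on the whole ellipsoid. Even then, exponentially many blocks can be necessary.

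**Keywords** Robust optimization · convex polynomial · stable exact relaxation · ellipsoidal uncertainty · semidefinite extension degree

**Mathematics Subject Classification (2020)** 90C17 · 90C22 · 90C23 · 14P10

## 1 Introduction

A robust constraint consists of infinitely many inequalities, and a central task of robust optimization is to replace them by a finite conic program. Under ellipsoidal uncertainty, linear constraints lead to second-order cone programming (SOCP) and convex quadratic constraints to semidefinite programming (SDP) [3]. Some quadratic models still lead to SOCP [14], and exact SDP relaxations extend to classes of robust SOS-convex polynomial problems [18].

Chuong and Vicente-Pérez [9] studied relaxations that are *stable*, in the sense that they stay exact when the objective varies. Under a closedness condition on a characteristic cone, they obtained stable exact relaxations of three kinds. These are relaxations over the cone of nonnegative polynomials for convex data, SDP relaxations for SOS-convex data with spectrahedral uncertainty, and SOCP relaxations for separable convex quadratic data with ellipsoidal uncertainty. Their results raise two questions. Does some SDP, possibly a much larger one, work for all convex data? And for which quadratic data does some SOCP work?

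There are convex forms that are not sums of squares [4, 21], so the particular SDP of [9] can fail for convex data. This does not exclude other SDPs. Indeed, semidefinite representations exist under curvature assumptions [16], and for polynomial matrix inequalities under matrix SOS-concavity or, on compact domains, strict matrix concavity [19]. Compact convex semialgebraic sets with smooth, positively curved boundary even have SOCP representations [24]. On the negative side, Scheiderer [22] found convex semialgebraic sets with no semidefinite representation; further examples appear in [5, 12]. Those examples are not presented as robust convex constraints over an ellipsoid. Concerning the order of the blocks, lower bounds for particular cones were proved in [1, 11, 20], a general sum-of-squares criterion was given in [23], and the SOCP-representable slices of the $3\times3$ semidefinite cone were classified in [2].

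We address both questions. Our contributions are the following.

(i) The first question has a negative answer, already for one quartic constraint over one Euclidean ball of dimension $273$ (Example 2.1). Moreover, no bounded amount of uncertainty can be added to SDP to repair this. For each $m$, there is such a constraint over a ball of dimension $O(m^2)$ that cannot be expressed by finitely many linear matrix inequalities (LMIs) and robust convex polynomial constraints of any degree with tame uncertainty sets in $\mathbb R^m$. Yet each of its scenarios is SOCP-representable (Theorem 2.1).

(ii) For the family of all robust convex quadratic constraints with a given quadratic part and a given compact convex uncertainty set, we give a formula for the smallest sufficient block order (Theorem 3.1). The family includes constraints with additional variables that enter linearly.

(iii) For ellipsoids, this family has stable exact SOCP relaxations exactly when the quadratic part splits into a separable part and a positive definite part (Theorem 3.2). In the positive definite case with $n\times n$ data, blocks of order at most $cn$ may have to number $e^{cn}$, for an absolute constant $c>0$ (Theorem 3.3).

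Our lower bounds start from the factorization of slack functions in [15] and from Scheiderer's idea [22] of examining such a factorization at a generic point (see also [12]). The main new ingredients for (i) are a completion of squares that fits all translates of a convex quartic form into one ball of scenarios, and a local description of what a constraint with few uncertain parameters can contribute to a lift.

Section 2 treats robust convex quartic problems, Section 3 treats robust convex quadratic problems, and Section 4 lists some open questions.

## 2 Robust Convex Quartic Problems without Stable Exact SDP Relaxations

We first fix the terminology. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ denotes the operator norm. For a closed convex cone $T$, the dual cone $T^*$ is taken inside $\operatorname{span}T$. A *block of order $r$* is the cone of positive semidefinite $r\times r$ matrices.

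A set or map is *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. Semialgebraic sets, the exponential cone and all power cones are tame. We use three standard facts [26, 27]: first-order formulas in tame sets define tame sets; a tame family of nonempty sets has a tame selection; and a tame map on an open set is analytic on a dense open subset.

We also use the following factorization. If $A(x)\succeq0$ is analytic and has constant rank $\rho$ near $\bar x$, then near $\bar x$
$$A(x)=G(x)G(x)^\top,\qquad G \text{ analytic with }\rho\text{ columns}. \tag{1}$$
To obtain $G$, choose a $\rho\times\rho$ principal submatrix that is nonsingular at $\bar x$, and multiply the corresponding columns of $A$ by its inverse square root.

**Lifts and stable exact relaxations.** A *robust convex polynomial constraint* with $q$ uncertain parameters has the form
$$g(x,v):=g^0(x)+\sum_{i=1}^q v_i\,g^i(x)\le0,\qquad\forall v\in\mathcal V, \tag{2}$$
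where $\mathcal V\subset\mathbb R^q$ is nonempty, compact and convex, the $g^i$ are polynomials, and $g(\cdot,v)$ is convex for every $v\in\mathcal V$.

A *lift* of a set $F$ is a representation
$$F=\pi(S),\qquad S:=\{z\in L\mid a_j(z)\in K_j,\ j=1,\dots,N\}. \tag{3}$$
Here $L$ is a finite-dimensional affine space, $\pi$ is affine, each $K_j$ is a closed convex cone, and each $a_j$ is a polynomial map that is $K_j$-concave:
$$a_j(\theta z+(1-\theta)z')-\theta a_j(z)-(1-\theta)a_j(z')\in K_j\qquad(z,z'\in L,\ 0\le\theta\le1).$$
The lift is *conic* if every $a_j$ is affine. It has *level $m$* if, for each $j$, one of the following holds:

(a) $K_j$ is a block of any order and $a_j$ is affine;

(b) $K_j$ is a tame cone in a space of dimension at most $m+1$.

Neither $N$, nor $\dim L$, nor the degrees are bounded. A constraint (2) with tame $\mathcal V$ and $q\le m$ is of type (b), with $a=-(g^0,\dots,g^q)$ and the cone
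$$\mathcal V^+:=\Big\{y\in\mathbb R^{q+1}\ \Big|\ y_0+\sum_{i=1}^q v_iy_i\ge0,\ \forall v\in\mathcal V\Big\}.$$
Thus level $0$ allows all LMIs and all convex polynomial inequalities, and level $2$ also allows exponential and power cones.

Let $F$ be nonempty, closed and convex. A *stable exact relaxation* of $F$ over $K_1,\dots,K_N$ is a set $\Omega$ of triples $(c,t,\xi)$, defined by linear equations and by constraints $\alpha_j(c,t,\xi)\in K_j$ with $\alpha_j$ affine, such that
$$\inf\{c^\top x\mid x\in F\}=\sup_{(t,\xi)}\{t\mid(c,t,\xi)\in\Omega\}\qquad\text{for all }c,$$
where $\sup\emptyset=-\infty$. The relaxations of [9], restricted to linear objectives, have this form.

The next two lemmas are versions of facial reduction and conic duality.

**Lemma 2.1 (Multipliers of a lift)** *Let $S\ne\emptyset$ be as in* (3)*, and replace $L$ by the affine hull of $S$. There are faces $T_j$ of $K_j$ such that $a_j(S)\subset T_j$ and $a_j$ is $T_j$-concave on $L$. Moreover, for every affine function $\ell$ with $\inf_S\ell=0$, there are $Y_j\in T_j^*$ such that*
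$$\ell(z)-\sum_{j=1}^N\langle Y_j,a_j(z)\rangle\ge0,\qquad\forall z\in L. \tag{4}$$
*If the lift is conic, then* (4) *holds with equality.*

*Proof* Take $\hat z$ in the relative interior of the convex set $S$, and let $T_j$ be the face of $K_j$ that contains $a_j(\hat z)$ in its relative interior. For $z\in S$, write $\hat z=\theta z+(1-\theta)z'$ with $z'\in S$ and $0<\theta<1$. Concavity gives $a_j(\hat z)-\theta a_j(z)\in K_j$, so $a_j(z)\in T_j$.

Since $S$ has interior points in $L$ and $a_j$ is polynomial, $a_j(L)\subset\operatorname{span}T_j$. As $K_j\cap\operatorname{span}T_j=T_j$, the map $a_j$ is $T_j$-concave. The constraints $a_j(z)\in T_j$ define $S$ and, in the spaces $\operatorname{span}T_j$, have the Slater point $\hat z$. Lagrange duality [7, Sect. 5.9] gives (4).

For a conic lift, the left-hand side of (4) is a nonnegative affine function on $L$, hence a constant. This constant is at most $\inf_S\ell=0$. □

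**Lemma 2.2 (Relaxations and conic lifts)** *Let $F$ be nonempty, closed and convex. A conic lift of $F$ over cones $K_j$ yields a stable exact relaxation over duals of faces of the $K_j$, in which every finite supremum is attained. Conversely, a stable exact relaxation over cones $K_j$ yields a conic lift over duals of faces of the $K_j$ and one half-line.*

*Proof* Given a conic lift, let $\Omega$ consist of all $(c,t,Y)$ with $Y_j\in T_j^*$ and $c^\top\pi(z)-t=\sum_j\langle Y_j,a_j(z)\rangle$ on the affine hull of $S$. Every such $t$ is a lower bound for $c^\top x$ on $F$. By Lemma 2.1, the infimum occurs as such a $t$ whenever it is finite.

Given a relaxation $\Omega$, a point $x$ lies in $F$ if and only if $c^\top x-t\ge0$ on $\Omega$. By Lemma 2.1 applied to $\Omega$, this means that $c^\top x-t=\gamma+\sum_j\langle Y_j,\alpha_j\rangle$ on the affine hull of $\Omega$, for some $\gamma\ge0$ and $Y_j\in T_j^*$. This identity is a system of linear equations in $(x,\gamma,Y)$. □

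A face of a block of order $r$ is self-dual and is isomorphic to a block of order at most $r$. Hence stable exact relaxations and conic lifts need the same block orders. Likewise, a stable exact relaxation over blocks and tame cones of dimension at most $m+1$ yields a lift of level $m$.

**A robust constraint attached to a convex quartic form.** For $y=(y_0,\dots,y_{k+1})$, $s\in\mathbb R^k$ and $v\in\mathbb R^{k+1}$, put
$$y[s]:=y_0+\sum_{i=1}^k s_iy_i+\|s\|^2y_{k+1},\qquad y\langle v\rangle:=(1+v_{k+1})y_0+\sum_{i=1}^k v_iy_i+(1-v_{k+1})y_{k+1}.$$
If $\|v\|=1$, then
$$y\langle v\rangle=\begin{cases}(1+v_{k+1})\,y[s],\quad s:=\dfrac{(v_1,\dots,v_k)}{1+v_{k+1}},&\text{if }v_{k+1}\ne-1,\\[2mm] 2y_{k+1},&\text{if }v_{k+1}=-1,\end{cases} \tag{5}$$
and every $s\in\mathbb R^k$ arises in this way.

Let $P$ be a convex quartic form on $\mathbb R^k$. It is nonnegative, and
$$P(w-s)=P(w)-\nabla P(w)^\top s+\tfrac12 s^\top\nabla^2P(w)s-\nabla P(s)^\top w+P(s).$$
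The last two terms are affine in $w$. The middle term is the only obstacle to writing the remaining part in the form $y[s]$, and we remove this obstacle by completing a square in new variables.

Write $\frac12s^\top\nabla^2P(w)s=(s\otimes w)^\top\Lambda(s\otimes w)$ with $\Lambda$ symmetric. Choose $\lambda>0$ with $\lambda I\succeq\Lambda$, and put $R:=(\lambda I-\Lambda)^{1/2}$. For $x=(u,w)\in\mathbb R^{k^2}\times\mathbb R^k$, define $p(x)=(p_0(x),\dots,p_{k+1}(x))$ by
$$p_0:=\|u\|^2+P(w),\qquad p_i:=2u^\top R(e_i\otimes w)-\partial_iP(w)\quad(1\le i\le k),\qquad p_{k+1}:=\lambda\|w\|^2,$$
where $e_i$ is the $i$th unit vector. Since $\|R(s\otimes w)\|^2+\frac12s^\top\nabla^2P(w)s=\lambda\|s\|^2\|w\|^2$, we get
$$p(x)[s]=\|u+R(s\otimes w)\|^2+P(w-s)+\nabla P(s)^\top w-P(s). \tag{6}$$
Consider the following constraint in the variables $(x,y)\in\mathbb R^{k^2+k}\times\mathbb R^{k+2}$:
$$\big(p(x)-y\big)\langle v\rangle\le0,\qquad\forall v\in\mathbb R^{k+1},\ \|v\|\le1. \tag{R$_P$}$$
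By (5) and (6), its left-hand side is convex in $(x,y)$ for every $v$ on the sphere, and hence for every $v$ in the ball. So (R$_P$) is of the form (2) and has degree at most four. The point $x=0$, $y=(\frac12,0,\dots,0,\frac12)$ is a Slater point. We denote the feasible set by $F_P$. It contains the graph of $p$.

Let $\mathcal D_m$ be the convex cone of quartic forms on $\mathbb R^k$ generated by the squares of quadratic forms and by the nonnegative quartic forms that vanish on some linear subspace of codimension at most $m$.

**Lemma 2.3 (Quartic leading forms)** *Let $\psi$ be analytic and nonnegative near $\bar x$. Suppose that $\psi$ vanishes on an analytic submanifold $\mathcal N\ni\bar x$ with*
$$\dim\ker\nabla^2\psi(\bar x)\le\dim\mathcal N+m. \tag{7}$$
*If $J$ is a linear map on $\mathbb R^k$ and $\psi(\bar x+Jw)=O(\|w\|^4)$, then the quartic Taylor form of $w\mapsto\psi(\bar x+Jw)$ belongs to $\mathcal D_m$.*

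*Proof* By the Morse lemma with parameters, there are analytic coordinates $(\eta,\zeta)$ centered at $\bar x$ in which $\psi=\|\eta\|^2+\chi(\zeta)$. Here $\zeta$ has $\dim\ker\nabla^2\psi(\bar x)$ components and $\chi=O(\|\zeta\|^3)$. Since $\chi\ge0$, its cubic Taylor form vanishes and its quartic Taylor form $\chi_4$ is nonnegative.

On $\mathcal N$ we have $\eta=0$ and $\chi=0$. Hence $\chi_4$ vanishes on the tangent space of $\mathcal N$, which by (7) has codimension at most $m$ in the $\zeta$-space.

Along $\bar x+Jw$ we have $\|\eta\|^2\le\psi=O(\|w\|^4)$. So $\eta=\eta_2(w)+O(\|w\|^3)$ and $\zeta=\zeta_1(w)+O(\|w\|^2)$, with $\eta_2$ quadratic and $\zeta_1$ linear. The form in question is $\|\eta_2(w)\|^2+\chi_4(\zeta_1(w))\in\mathcal D_m$. □

**Proposition 2.1 (A necessary condition for a lift of level $m$)** *Let $F\subset F_P$ contain $(x,p(x))$ for all $x$ in some open ball $U$. If $F$ has a lift of level $m$, then $P\in\mathcal D_m$.*

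*Proof* For $\bar x=(\bar u,\bar w)$, put
$$\varphi_{\bar x}(x):=\big\|u-\bar u+R(\bar w\otimes(w-\bar w))\big\|^2+P(w-\bar w)\ge0.$$
By (6), the function $\varphi_{\bar x}(x)-p(x)[\bar w]$ is affine in $x$. Therefore
$$\ell_{\bar x}(x,y):=\varphi_{\bar x}(x)+\big(y-p(x)\big)[\bar w]$$
is affine in $(x,y)$, with coefficients that are polynomial in $\bar x$. It is nonnegative on $F_P$ by (5), and it vanishes at $(\bar x,p(\bar x))$.

*Step 1: a generic point.* Take a lift (3) of level $m$, with $L$ and $T_j$ as in Lemma 2.1, and identify $L$ with a Euclidean space. The faces $T_j=K_j\cap\operatorname{span}T_j$ are tame. By tame selection, there are tame maps $z(x)\in S$ and $Y_j(x)\in T_j^*$ on $U$ such that $\pi(z(x))=(x,p(x))$ and the $Y_j(x)$ satisfy (4) for $\ell=\ell_x\circ\pi$. Put $A_j(x):=a_j(z(x))$.

An analytic matrix function has constant rank on some nonempty open set. After shrinking $U$ finitely many times, we may thus assume that:

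- $z$ and all $Y_j$ are analytic;
- for $j$ of type (a), the matrix $A_j(x)$ has constant rank;
- for $j$ of type (b), each of $A_j$ and $Y_j$ vanishes everywhere or nowhere, and the Jacobians of the maps
$$\hat A_j:=\frac{A_j}{\|A_j\|},\qquad \hat Y_j:=\frac{Y_j}{\|Y_j\|},\qquad \Gamma_j(x):=\big(\hat Y_j(x),\,Da_j(z(x))^\top\hat Y_j(x)\big)$$
have constant rank whenever these maps are defined.

The maps $\hat A_j$ and $\hat Y_j$ take values in spheres of dimension at most $m$, so their Jacobians have rank at most $m$.

*Step 2: a decomposition.* Fix $\bar x\in U$. Put $\bar z:=z(\bar x)$ and $f_j:=-\langle Y_j(\bar x),a_j\rangle$, which is a convex polynomial on $L$. By (4), the function $\ell_{\bar x}\circ\pi+\sum_jf_j$ is nonnegative on $L$. Its value at $\bar z$ is $\sum_jf_j(\bar z)\le0$. Hence both its value and its gradient vanish at $\bar z$, and it equals $\sum_j\Delta_j$, where
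$$\Delta_j(z):=f_j(z)-f_j(\bar z)-\nabla f_j(\bar z)^\top(z-\bar z)\ge0.$$
Evaluating at $z(x)$ gives
$$\varphi_{\bar x}(x)=\sum_{j=1}^N\langle Y_j(\bar x),A_j(x)\rangle+\sum_{j=1}^N\Delta_j(z(x)),\qquad x\in U. \tag{8}$$
All summands in (8) are analytic and nonnegative, and they vanish at $\bar x$.

Let $Jw:=(-R(\bar w\otimes w),w)$. Then $\varphi_{\bar x}(\bar x+Jw)=P(w)$. So each summand is $O(\|w\|^4)$ along $\bar x+Jw$, and $P$ is the sum of their quartic Taylor forms. It remains to show that each of these forms lies in $\mathcal D_m$.

*Step 3: constraints of type* (a). Here $\Delta_j=0$ and $Y_j(\bar x)\succeq0$. By (1), the function $\langle Y_j(\bar x),A_j(x)\rangle$ is a sum of squares of analytic functions near $\bar x$. Each of these functions is $O(\|w\|^2)$ along $\bar x+Jw$. Thus the quartic Taylor form is a sum of squares.

*Step 4: constraints of type* (b). If $A_j$ or $Y_j$ vanishes identically, the corresponding summands are zero and can be ignored. The summand $\langle Y_j(\bar x),A_j(x)\rangle$ vanishes on the fiber of $\hat A_j$ through $\bar x$. This fiber is a submanifold of codimension at most $m$, so (7) holds and Lemma 2.3 applies.

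Finally, let $\psi(x):=\Delta_j(z(x))$, and let $\mathcal N$ be the fiber of $\Gamma_j$ through $\bar x$. For $x\in\mathcal N$ we have $\nabla f_j(z(x))=\nabla f_j(\bar z)$. So $z(x)$ minimizes the convex function $\Delta_j$, and $\psi(x)=0$. By the constant rank theorem, $\mathcal N$ is a submanifold whose tangent space at $\bar x$ is
$$\ker D\Gamma_j(\bar x)=\{e\mid D\hat Y_j(\bar x)e=0,\ \ \nabla^2f_j(\bar z)\,Dz(\bar x)e=0\}.$$
We have $\nabla^2\psi(\bar x)=Dz(\bar x)^\top\nabla^2f_j(\bar z)Dz(\bar x)$ and $\nabla^2f_j(\bar z)\succeq0$. The tangent space therefore equals $\ker D\hat Y_j(\bar x)\cap\ker\nabla^2\psi(\bar x)$. As $D\hat Y_j(\bar x)$ has rank at most $m$, (7) holds and Lemma 2.3 applies again. □

We now need convex forms outside $\mathcal D_m$. As in Blekherman's proof that convex forms need not be sums of squares [4], we look for them near a multiple of $\|w\|^4$.

**Lemma 2.4 (Convex forms outside $\mathcal D_m$)** *There is an absolute constant $C_0$ such that, for all integers $m\ge1$ and $k\ge C_0m^2$, some quartic form $P\notin\mathcal D_m$ on $\mathbb R^k$ satisfies $\nabla^2P(w)\succ0$ for all $w\ne0$.*

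*Proof* Choose independent uniform signs $\varepsilon_I$ for the four-element subsets $I\subset\{1,\dots,k\}$. Define a tensor by $\Theta_{abcd}:=\varepsilon_{\{a,b,c,d\}}$ for distinct indices, and $\Theta_{abcd}:=0$ otherwise. For a fixed tensor $X$ with $\|X\|=1$, the number $\langle\Theta,X\rangle$ is a signed sum whose squared coefficients add up to at most $24$. Hoeffding's inequality gives $\operatorname{Prob}(|\langle\Theta,X\rangle|>\tau)\le2e^{-\tau^2/48}$.

The unit sphere of $\mathbb R^k$ has a $\frac18$-net of at most $17^k$ points, and that of $\mathbb R^{k\times k}$ has a $\frac14$-net of at most $9^{k^2}$ points [28, Sect. 4.2]. The norm of a four-linear form on $\mathbb R^k$, or of a bilinear form on $\mathbb R^{k\times k}$, is at most twice its largest absolute value on the respective net. A union bound gives an absolute constant $C$ and a choice of signs such that
$$|\langle\Theta,w_1\otimes\dots\otimes w_4\rangle|\le C\sqrt k\prod_{i=1}^4\|w_i\|,\qquad|\langle\Theta,Q\otimes Q'\rangle|\le Ck\,\|Q\|\,\|Q'\| \tag{9}$$
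for all vectors $w_i$ and all matrices $Q,Q'$. Fix these signs and put
$$h(w):=\sum_I\varepsilon_I\prod_{i\in I}w_i=\tfrac1{24}\langle\Theta,w^{\otimes4}\rangle,\qquad P(w):=C\sqrt k\,\|w\|^4-h(w).$$
The first estimate in (9) gives $\nabla^2P(w)\succeq(4-\frac12)C\sqrt k\,\|w\|^2I$.

Let $\mathbb E$ denote expectation for a standard Gaussian vector $w$. We claim that
$$|\mathbb E[hf]|\le81\,Ckm\;\mathbb E[f],\qquad\forall f\in\mathcal D_m. \tag{10}$$
It suffices to check this on the generators. For a quartic form $f$, we have $\mathbb E[hf]=\sum_I\varepsilon_If_I$, where $f_I$ is the coefficient of $\prod_{i\in I}w_i$. Hence, for symmetric $Q$ and $Q'$,
$$\big|\mathbb E[h\cdot(w^\top Qw)(w^\top Q'w)]\big|=|\langle\Theta,Q\otimes Q'\rangle|\le Ck\,\|Q\|\,\|Q'\|. \tag{11}$$
Since $\mathbb E[(w^\top Qw)^2]=(\operatorname{tr}Q)^2+2\|Q\|^2$, this proves (10) for squares.

Next let $f\ge0$ vanish on $\{\sigma_1=\dots=\sigma_m=0\}$, where $\sigma_1,\dots,\sigma_k$ are orthonormal coordinates, and write $f=\sum_\alpha f_\alpha\sigma^\alpha$. The gradient of $f$ also vanishes on this subspace. So every monomial of $f$ is divisible by some $\sigma_i\sigma_j$ with $i\le j\le m$. Assigning each monomial to one such pair, we obtain symmetric matrices $Q_{ij}$ with
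$$f=\sum_{i\le j\le m}\sigma_i\sigma_j\,(\sigma^\top Q_{ij}\sigma),\qquad\sum_{i\le j\le m}\|Q_{ij}\|^2\le\sum_\alpha f_\alpha^2\le\sum_\alpha\alpha!\,f_\alpha^2\le\mathbb E[f^2].$$
The last step is Bessel's inequality for the Hermite polynomials of degree four. The matrix norms in (11) are orthogonally invariant, so Cauchy–Schwarz yields $|\mathbb E[hf]|\le Ckm\,\|f\|_{L^2}$.

Gaussian hypercontractivity gives $\|f\|_{L^4}\le9\|f\|_{L^2}$ for polynomials of degree at most four [17, Chap. 5]. Combined with Hölder's inequality $\|f\|_{L^2}\le\|f\|_{L^1}^{1/3}\|f\|_{L^4}^{2/3}$, it gives $\|f\|_{L^2}\le81\,\mathbb E[f]$. This proves (10).

Finally, $\mathbb E[hP]=-\binom k4$ and $\mathbb E[P]=Ck^{3/2}(k+2)$. If $P\in\mathcal D_m$, then (10) gives $\binom k4\le81C^2m\,k^{5/2}(k+2)$. This is false for $k\ge C_0m^2$ when $C_0$ is large enough. □

We can now prove the main result of this section.

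**Theorem 2.1 (Non-existence of stable exact relaxations under ball uncertainty)** *Let $m\ge1$ and $k\ge C_0m^2$. There is a robust convex polynomial constraint of degree four in $k^2+2k+2$ variables, whose uncertainty set is the unit ball of $\mathbb R^{k+1}$, with the following properties.*

(i) *It has a Slater point.*

(ii) *For each fixed $v$ in the ball, the corresponding inequality has a conic lift over second-order cones.*

(iii) *Neither its feasible set, nor the intersection of that set with the closed unit ball, has a lift of level $m$. In particular, these sets have no stable exact relaxation over finitely many blocks of arbitrary orders and tame cones of dimension at most $m+1$.*

*Proof* Take (R$_P$) with $P$ from Lemma 2.4. Property (i) was noted above. Since $p(0)=0$, both sets in (iii) contain the graph of $p$ over a small ball. Proposition 2.1 and Lemma 2.2 give (iii).

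For (ii), the compact convex semialgebraic set $\{P\le1\}$ has a smooth boundary of strictly positive curvature. Every such set has a second-order cone lift [24, Theorem 1.2]. By homogenization, so does $\{(w,r)\mid P(w)^{1/4}\le r\}$. Adding the constraint $r^4\le t$ gives such a lift for the epigraph of $P$. Every $v$ in the ball is a convex combination of two unit vectors. So, by (5) and (6), the left-hand side of (R$_P$) is a convex quadratic function plus a nonnegative combination of at most two translates of $P$. This proves (ii). □

**Remark 2.1** (a) The Slater condition implies the closedness condition of [9]. Hence the relaxation over nonnegative quartic polynomials in [9, Theorem 2.1] is exact for (R$_P$). Theorem 2.1 shows that no fixed finite list of tame cones, even together with blocks of all orders, can replace those cones of polynomials in all dimensions.

(b) The theorem concerns exact finite formulations. It does not exclude convergent hierarchies, and it is not a statement of computational hardness.

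The construction also gives an explicit example.

**Example 2.1** Let $\mathbb O$ denote the octonions. Saunderson [21, Theorem 1.2] proved that
$$P(a,b):=\|a\|^2\|b\|^2-\Big|\sum_{i=1}^{17}\bar a_ib_i\Big|^2+\tfrac14\big(\|a\|^2+\|b\|^2\big)^2,\qquad(a,b)\in\mathbb O^{17}\times\mathbb O^{17}\cong\mathbb R^{272},$$
is convex and is not a sum of squares.

On the other hand, $\mathcal D_2$ consists of sums of squares. Indeed, let $f(\sigma_1,\sigma_2,t)$ be a nonnegative quartic form that vanishes on $\{\sigma_1=\sigma_2=0\}$. It has degree at most two in $t$. Thus $f(1,\sigma_2,t)=(1,t^\top)M(\sigma_2)(1,t^\top)^\top$, where $M$ is a univariate matrix polynomial that is positive semidefinite on $\mathbb R$. Every such $M$ equals $HH^\top$ for a matrix polynomial $H$ [8, Theorem 7.1]. Homogenizing shows that $f$ is a sum of squares.

By Proposition 2.1, the constraint (R$_P$) over the unit ball of $\mathbb R^{273}$ has no lift of level $2$. It therefore cannot be modeled by LMIs, exponential cones, power cones and convex polynomial inequalities combined.

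## 3 Stable Exact SOCP Relaxations and Block Orders for Robust Convex Quadratic Problems

For quadratic data and spectrahedral uncertainty, SDP relaxations are available [9, Corollary 2.2], and the question is how small their blocks can be. Following [1], let $\operatorname{sxdeg}F$ be the least $r\ge1$ such that $F$ has a conic lift over blocks of order at most $r$, with value $\infty$ if there is none. Second-order cones and blocks of order at most two represent the same sets (see, e.g., [11]). By Lemma 2.2, a nonempty closed convex set $F$ has a stable exact SOCP relaxation if and only if $\operatorname{sxdeg}F\le2$.

**Constraints with a prescribed quadratic part.** Let $\mathcal V\subset\mathbb R^q$ be nonempty, compact and convex. Let $B(v)=B^0+\sum_{i=1}^qv_iB^i$ be a symmetric $n\times n$ matrix with $B(v)\succeq0$ on $\mathcal V$. An *instance* of $(B,\mathcal V)$ is a constraint
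$$x^\top B(v)x+b^0(x,y)+\sum_{i=1}^qv_i\,b^i(x,y)\le0,\qquad\forall v\in\mathcal V, \tag{Q}$$
where the $b^i$ are affine and $y$ is a possibly empty vector of additional variables. Its feasible set is an affine preimage of
$$F_B:=\Big\{(x,y)\in\mathbb R^n\times\mathbb R^{q+1}\ \Big|\ x^\top B(v)x\le y_0+\sum_{i=1}^qv_iy_i,\ \forall v\in\mathcal V\Big\},$$
which is itself the feasible set of an instance. So $\operatorname{sxdeg}F_B$ is the least block order that gives stable exact relaxations for all feasible instances.

Define the *width* $\omega(B,\mathcal V)$ as the least $r\ge0$ for which there are finitely many matrices $H_j$, each with $n$ rows and at most $r$ columns, such that
$$B(v)\in\Big\{\sum_jH_jZ_jH_j^\top\ \Big|\ Z_j\succeq0\Big\},\qquad\forall v\in\mathcal V. \tag{12}$$
The $H_j$ must not depend on $v$. This is a coordinate-free version, for a family of matrices, of the factor width of [6].

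**Theorem 3.1 (The smallest block order)** *One has*
$$\operatorname{sxdeg}F_B=\max\{\operatorname{sxdeg}\mathcal V,\ \omega(B,\mathcal V)+1\}.$$

*Proof* Put $Q(x):=(x^\top B^ix)_{i=0}^q$, so that $F_B=\{(x,y)\mid y-Q(x)\in\mathcal V^+\}$.

[$\le$] Let the $H_j$ realize the width. By the bipolar theorem, the inequality $c^\top x+w^\top y\ge t$ holds on $F_B$ if and only if $w\in\operatorname{cone}(\{1\}\times\mathcal V)$ and
$$x^\top Mx+c^\top x\ge t\quad\text{for all }x,\qquad\text{where }M:=\sum_{i=0}^qw_iB^i. \tag{13}$$
For such $w$, we claim that (13) is equivalent to the solvability of
$$M=\sum_jH_jZ_jH_j^\top,\quad c=2\sum_jH_j\xi_j,\quad t+\sum_j\mu_j\le0,\quad\begin{pmatrix}Z_j&\xi_j\\ \xi_j^\top&\mu_j\end{pmatrix}\succeq0. \tag{14}$$
If (14) holds, evaluate the $j$th block at the vector $(H_j^\top x,1)$ and add over $j$ to get (13). Conversely, assume (13) and let $\bar x$ minimize its left-hand side. Then $c=-2M\bar x$ and $t\le-\bar x^\top M\bar x$. Choose $Z_j\succeq0$ with $M=\sum_jH_jZ_jH_j^\top$, as (12) allows. Then $\xi_j:=-Z_jH_j^\top\bar x$ and $\mu_j:=\bar x^\top H_jZ_jH_j^\top\bar x$ solve (14).

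Since $\mathcal V$ is compact, homogenizing a conic lift of $\mathcal V$ gives one of $\operatorname{cone}(\{1\}\times\mathcal V)$ over the same blocks and a half-line. Together with (14), this is a stable exact relaxation of $F_B$ with the required block orders. Lemma 2.2 turns it into a lift.

[$\ge$] Suppose that $F_B$ has a conic lift over $N$ blocks of order at most $r$. The slice $x=0$ of $F_B$ is $\mathcal V^+$, and $\min_{v\in\mathcal V}c^\top v=\max\{t\mid(-t,c)\in\mathcal V^+\}$. Lemma 2.2 gives $\operatorname{sxdeg}\mathcal V\le r$.

Choose a semialgebraic map $z(x)\in S$ with $\pi(z(x))=(x,Q(x))$. Choose a point $\bar x$ near which every $A_j(x):=a_j(z(x))$ is analytic of constant rank $\rho_j$, and factor $A_j=G_jG_j^\top$ as in (1). None of these choices depends on $v$.

For $v\in\mathcal V$, the affine function $y_0+\sum_{i=1}^qv_iy_i-2\bar x^\top B(v)x+\bar x^\top B(v)\bar x$ is nonnegative on $F_B$ and vanishes at $(\bar x,Q(\bar x))$. Lemma 2.1 gives matrices $Y_j(v)\succeq0$ such that, near $\bar x$,
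$$(x-\bar x)^\top B(v)(x-\bar x)=\sum_{j=1}^N\big\langle Y_j(v),G_j(x)G_j(x)^\top\big\rangle. \tag{15}$$
Discard the indices with $\rho_j=0$, which contribute nothing. For each remaining index, let the columns of $W_j$ form a basis of $\ker A_j(\bar x)$. There are at most $r-1$ of them. Setting $x=\bar x$ in (15) shows that $Y_j(v)=W_jZ_j(v)W_j^\top$ with $Z_j(v)\succeq0$.

Let $\gamma_{jl}$, $l=1,\dots,\rho_j$, be the columns of $G_j$. Then $W_j^\top\gamma_{jl}(\bar x)=0$. Comparing the second-order terms in (15) gives
$$B(v)=\sum_j\sum_{l=1}^{\rho_j}H_{jl}\,Z_j(v)\,H_{jl}^\top,\qquad H_{jl}:=D\gamma_{jl}(\bar x)^\top W_j. \tag{16}$$
The $H_{jl}$ do not depend on $v$, so $\omega(B,\mathcal V)\le r-1$. □

**Ellipsoidal uncertainty.** For an ellipsoid, the condition $\omega\le1$ has an explicit normal form.

**Theorem 3.2 (Quadratic parts that admit stable exact SOCP relaxations)** *Let $\mathcal V=\{v\mid v^\top Ev\le1\}$ with $E\succ0$, and let $B(v)\succeq0$ on $\mathcal V$. The following are equivalent.*

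(i) *Every feasible instance* (Q) *of $(B,\mathcal V)$ has a stable exact SOCP relaxation.*

(ii) *There are finitely many vectors $h_j$ such that every $B(v)$, $v\in\mathcal V$, is a nonnegative combination of the matrices $h_jh_j^\top$.*

(iii) *There is an invertible matrix $U$, independent of $v$, such that*
$$U^\top B(v)U=\operatorname{diag}\big(\beta_1(v),\dots,\beta_d(v)\big)\oplus\widetilde B(v),$$
*where the $\beta_i$ are affine and $\widetilde B(v)\succ0$ for all $v\in\mathcal V$. Either summand may be absent.*

*Proof* [(i) ⇔ (ii)] This follows from Theorem 3.1, because $\operatorname{sxdeg}\mathcal V\le2$ and (ii) says that $\omega(B,\mathcal V)\le1$.

[(iii) ⇒ (ii)] Property (ii) is preserved by congruences and direct sums. It holds for the diagonal part, since $\beta_i\ge0$ on $\mathcal V$. The compact set $\widetilde B(\mathcal V)$ is covered by finitely many simplices inside the open cone of positive definite matrices. Writing each of their vertices as a sum of matrices $hh^\top$ gives (ii) for $\widetilde B$.

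[(ii) ⇒ (iii)] We use induction on $n$. If $B(v)\succ0$ on $\mathcal V$, there is nothing to prove. Otherwise, take $v^*\in\mathcal V$ and $x\ne0$ with $B(v^*)x=0$. The affine function $\beta(v):=x^\top B(v)x$ is nonnegative on $\mathcal V$ and vanishes at $v^*$.

Write $B(v)=\sum_j\lambda_j(v)h_jh_j^\top$ with $\lambda_j(v)\ge0$. Since there are finitely many $h_j$, some constant $\kappa$ satisfies $|h_j^\top x|\,\|h_j\|\le\kappa(h_j^\top x)^2$ for all $j$. Hence
$$\|B(v)x\|\le\kappa\,\beta(v),\qquad\forall v\in\mathcal V. \tag{17}$$
We claim that $B(v)x=\beta(v)e$ for a fixed vector $e$ with $e^\top x=1$. If $\beta\equiv0$, then (17) allows $e:=x/\|x\|^2$.

If $\beta\not\equiv0$, then $v^*$ is a boundary point of $\mathcal V$, at which $\mathcal V$ has a unique supporting hyperplane. So every affine function that is nonnegative on $\mathcal V$ and vanishes at $v^*$ is a multiple of $\beta$. By (17), this applies to $\kappa\beta(v)+(B(v)x)_i$ for each $i$. Thus $B(v)x=\beta(v)e$ for some $e$, and multiplying by $x^\top$ gives $e^\top x=1$.

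It follows that $\mathbb R^n=\mathbb Rx\oplus e^\perp$, and that the two summands are orthogonal with respect to every $B(v)$. The restriction of the quadratic forms $B(v)$ to $e^\perp$ again satisfies (ii), so the induction hypothesis completes the proof. □

**Remark 3.1** (a) When $\widetilde B$ is absent and $U=I$, the $h_j$ can be taken as unit vectors, and (14) gives second-order cone constraints of the kind used in [9, Theorem 3.1]. Theorem 3.2 shows that separability can be dropped on a positive definite summand, and only there.

(b) If $B(v)\succeq0$ on a neighborhood of $\mathcal V$, then all $B(v)$ with $v\in\mathcal V$ have the same kernel, and (iii) holds.

(c) Theorems 3.1 and 3.2 concern the whole family (Q). An instance with special affine terms can have a simpler relaxation than $F_B$.

The SOCP relaxation given by Theorem 3.2 need not be small. Exponential lower bounds on the number of small blocks are known for the correlation polytope [13] and for approximations of the semidefinite cone [25]. The next result gives one for well-conditioned robust quadratic constraints. Its proof combines (16) with a mean width estimate, a tool used for such bounds in [10, 25].

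**Theorem 3.3 (The number of small blocks)** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $n$, there is an affine $n\times n$ matrix $B(v)$ with $\frac12I\preceq B(v)\preceq\frac32I$ on the unit ball $\mathcal V$ of $\mathbb R^n$, such that every conic lift of $F_B$ over blocks of order at most $cn$ has at least $e^{cn}$ blocks.*

*Proof* Let $S_1,\dots,S_n$ be symmetric $n\times n$ matrices with zero diagonal and independent random signs above it. The net argument used for (9), applied to the trilinear form $(v,e,e')\mapsto\sum_iv_i\,e^\top S_ie'$, gives an absolute constant $C$ and a choice of signs with $\|\sum_iv_iS_i\|_{\rm op}\le C\sqrt n\,\|v\|$. Put
$$X(v):=\frac1{2C\sqrt n}\sum_{i=1}^nv_iS_i,\qquad B(v):=I+X(v).$$
Then $\|X(v)\|_{\rm op}\le\|v\|/2$ and $\operatorname{tr}X(v)=0$. The mean of $\operatorname{tr}X(v)^2$ over the unit sphere is $(n-1)/(4C^2)$.

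Consider a conic lift over $N$ blocks of order at most $r$, with its decomposition (16). Put $M_j:=\sum_lH_{jl}^\top H_{jl}$. Using the pseudoinverse of $M_j^{1/2}$, we can write
$$\sum_lH_{jl}^\top X(v)H_{jl}=M_j^{1/2}X_j(v)M_j^{1/2},$$
where $X_j(v)$ is symmetric, linear in $v$, of order less than $r$, and satisfies $\|X_j(v)\|_{\rm op}\le\|v\|/2$. Taking traces in (16) gives $\sum_j\langle Z_j(v),M_j\rangle=n$. So, for $\|v\|=1$,
$$\operatorname{tr}X(v)^2=\langle B(v),X(v)\rangle\le n\max_j\|X_j(v)\|_{\rm op}.$$
We have $\|X_j(v)\|_{\rm op}\le\max_e|2e^\top X_j(v)e|$, where $e$ runs over a $\frac14$-net of at most $9^r$ unit vectors. Each map $v\mapsto2e^\top X_j(v)e$ is a linear functional of norm at most one. For $\nu$ such functionals, the spherical mean of their largest absolute value is at most $\sqrt{2\ln(2\nu)/n}$. Averaging over $v$, we obtain
$$\frac{n-1}{4C^2n}\le\sqrt{\frac{2\ln(2\cdot9^rN)}{n}}.$$
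Hence $2\cdot9^rN\ge\exp\big(n/(128C^4)\big)$ for $n\ge2$, which proves the theorem. □

These sets $F_B$ have second-order cone lifts by Theorem 3.2. They also have a lift over just two blocks of order $n+1$, which express $\Xi\succeq xx^\top$ and $(y_i-\langle B^i,\Xi\rangle)_{i=0}^n\in\mathcal V^+$.

Our last example shows that ellipsoidal uncertainty forces blocks of unbounded order.

**Example 3.1** ***(A ball of dimension $q$ can require blocks of order $q+1$)*** Let $q=k+1\ge2$. In the variables $x=(w_0,w,u)$, with $w\in\mathbb R^k$ and $u=(u_{ij})_{1\le i<j\le k}$, consider the convex quadratic forms
$$f_s(x):=(w_0+s^\top w)^2+\sum_{i<j}(u_{ij}+s_iw_j-s_jw_i)^2,\qquad s\in\mathbb R^k.$$
By Lagrange's identity, the part of $f_s$ that is quadratic in $s$ is $\|s\|^2\|w\|^2$. So $f_s=p[s]$ for quadratic forms $p_0,\dots,p_{k+1}$ with $p_{k+1}=\|w\|^2$. Define $B$ by $x^\top B(v)x:=p(x)\langle v\rangle$. By (5), $B(v)\succeq0$ on the unit ball $\mathcal V\subset\mathbb R^q$.

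The first square in $f_s$ involves $q$ fixed variables. Each of the others involves three, and these occur only if $q\ge3$. By (5) and convexity, $\omega(B,\mathcal V)\le q$.

For the reverse inequality, the range of the matrix of $f_s$ consists of the vectors
$$\big(\alpha,\ (\alpha I+A^\top)s,\ (A_{ij})_{i<j}\big),\qquad\alpha\in\mathbb R,\quad A=-A^\top.$$
If $\alpha\ne0$, then $\alpha I+A^\top$ is invertible. So $s$ is recovered from such a vector by a fixed rational map that is homogeneous of degree zero.

In a decomposition (12) of the matrix of $f_s$, the range of each summand lies in the range just described. The range of some summand contains a vector with $\alpha\ne0$, because $w_0^2$ occurs in $f_s$. Hence the images of the finitely many column spaces of the $H_j$ under the rational map cover $\mathbb R^k$. Each image is semialgebraic of dimension at most $\omega(B,\mathcal V)-1$. Therefore $\omega(B,\mathcal V)=q$, and Theorem 3.1 gives $\operatorname{sxdeg}F_B=q+1$.

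## 4 Conclusions

We have shown that convexity of the data does not guarantee a stable exact SDP relaxation, even for a strictly feasible quartic constraint under ball uncertainty. Adding robust convex polynomial constraints with tame uncertainty sets of bounded dimension does not remove the obstruction. For the family of robust convex quadratic constraints with a given quadratic part, we have determined the smallest block order. For ellipsoids, this gives a normal form for the quadratic parts that admit SOCP relaxations.

Three questions remain open. The first is the smallest dimension of a ball for which SDP can fail, which Example 2.1 shows to be at most $273$. The second is whether the condition $k\ge C_0m^2$ in Theorem 2.1 can be weakened to $k\ge C_0m$. The third is whether blocks of order $q+1$ suffice for every robust convex quadratic constraint over an ellipsoid of dimension $q$.
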